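\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}[theorem]{Mechanism}
\newcommand{\R}{\mathbb{R}}

\title{The General Graph Matching Game:\\ How Many Agents Must Pool Their Earnings?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the core of the assignment game, every matched pair keeps what it earns. The $2/3$-approximate core imputation of Vazirani \cite{Vaz21} for general graphs gives up this property: it pools the earnings of entire odd cycles, which can be arbitrarily long. We ask what factor survives if the agents must be partitioned into self-financing groups of at most $s$ members.

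If the full worth of the game has to be earned and distributed, the best factor that can be guaranteed is $1/2$ for $s=2,3$, $3/5$ for $s=4,5$, and $2/3$ for $s\ge6$. These factors can be attained with any prescribed maximum weight matching.

If part of the worth may be forgone, as in \cite{Vaz21}, we find the best factor for every $s\ge2$ and every odd girth. On graphs with no odd cycle shorter than $2k+1$ it is $\frac{k+r}{k+r+1}$, where $r=\min\{k,\lfloor (s-1)/2\rfloor\}$. The proof uses covers that interpolate between Edmonds' dual and the dual of the fractional matching LP.

All these imputations can be computed in polynomial time. For $s=2$, exceeding the guarantee $\frac{k}{k+1}$ is NP-hard, even on instances that admit a factor of $1-\epsilon$.
\end{abstract}

\section{Introduction}

Shapley and Shubik \cite{SS71} showed that a bipartite matching market with transferable utility can always be made stable. Moreover, no common treasury is needed, since every core imputation simply divides the profit of each matched pair between its two members. The same holds in a general graph whenever the core is non-empty \cite{EK01}.

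For general graphs, whose core may be empty, Vazirani \cite{Vaz21} gave an imputation that pays every coalition at least $2/3$ of its worth. The factor improves to $\frac{2k}{2k+1}$ if no odd cycle is shorter than $2k+1$. His mechanism leaves one agent unmatched on each odd cycle of an optimal half-integral matching, and the rest of the cycle pays her. Thus the number of agents who share a purse is unbounded. In addition, the matching that finances the payments need not be of maximum weight.

The tennis club of \cite{EK01}, whose members form doubles teams and win prize money, illustrates our question. Suppose the club is organized into small groups, each of which keeps its own accounts. A group may pay one of its members for sitting out, but no money passes between groups. Any set of players, from whichever groups, may still threaten to leave. \emph{How large must the groups be?}

We give two answers, both tight. Section \ref{sec.exact} requires the club to play a maximum weight matching and to distribute all of its earnings. The best factor that can be guaranteed with groups of at most $s$ agents is then:
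\[
\begin{array}{c|ccc}
s & 2,\,3 & 4,\,5 & \ge 6\\ \hline
\text{factor} & 1/2 & 3/5 & 2/3
\end{array}
\]
In the worst case, therefore, groups of six do as well as unrestricted transfers, and groups of five do not.

Section \ref{sec.girth} allows the club to play any matching. If no odd cycle is shorter than $2k+1$, and $0\le r\le k$, then groups consisting of at most one unmatched agent and $r$ teams, together with single teams, achieve the factor
\[ \frac{k+r}{k+r+1}. \]
No better guarantee is possible with groups of at most $2r+2$ agents. In particular, $2k+1$ is the least group size that guarantees the factor $\frac{2k}{2k+1}$, however long the half-integral cycles are. Our matching comes from a version of Edmonds' algorithm in which a blossom also partly covers the edges that leave it.

With unrestricted transfers, the best factor for a given instance is the value of a linear program. Section \ref{sec.hard} shows that for $s=2$ it is NP-hard to improve on the worst-case guarantee at all.

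Vazirani \cite{Vaz21} asked for the best factor when each agent may receive money from only a few others. If money can be relayed, such a limit has no effect: line up the agents, those with a surplus first, and pass the balance down the line. This is why we bound the size of the groups. Our construction also answers his question when relaying between teams is forbidden. It attains $2/3$ with each agent paid by at most one team other than her own, and with no team both paying and being paid.

Multiplicative relaxations of the core go back to Faigle and Kern \cite{FK93}, who already proved sharp bounds for matching games. Later work extends the factor $2/3$ to multiple partners \cite{XLF21} and studies the nucleon \cite{AC26}; see \cite{BBJ23} for a survey of matching games. These approximation results place no limit on transfers. At the other extreme, approximate stability with payments confined to matched pairs has been studied for equal splits \cite{ADN13} and for online bipartite markets \cite{MGG25}. It is folklore that the greedy matching with equal splits achieves $1/2$. Requiring each part of a partition to finance itself is an idea of Aumann and Dr\`eze \cite{AD74}, and size bounds on the parts have been studied for hedonic games \cite{LHSA23}. We know of no earlier bounds for the matching game between the two extremes of pairs and unrestricted transfers.

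\section{Definitions and Preliminary Facts}

Let $G=(V,E)$ be a graph with positive rational edge weights $w$. Its vertices are the \emph{agents}. The \emph{worth} $p(S)$ of $S\subseteq V$ is the maximum weight of a matching in $G[S]$. For $t\in\R^V$, write $t(S)=\sum_{i\in S}t_i$. The \emph{odd girth} of $G$ is the length of its shortest odd cycle, and is infinite if $G$ is bipartite. Once a matching $M$ is fixed, its edges are called \emph{teams}, and $i'$ denotes the partner of a matched agent $i$.

\begin{definition}
An \emph{imputation} is a vector $t\in\R_+^V$ with $t(V)\le p(V)$. It is \emph{exact} if $t(V)=p(V)$. It is in the \emph{$\alpha$-approximate core} if $t(S)\ge\alpha\, p(S)$ for all $S\subseteq V$.
\end{definition}

Allowing $t(V)<p(V)$ follows the definition of the approximate core in \cite{Vaz21}. Summing over a maximum weight matching of $G[S]$ shows that an imputation is in the $\alpha$-approximate core if and only if
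\begin{equation}\label{eq.edge}
t_i+t_j\ \ge\ \alpha\, w_{ij}\qquad\text{for all }(i,j)\in E.
\end{equation}

\begin{definition}
An imputation $t$ is \emph{$s$-local} if $V$ can be partitioned into \emph{groups} of at most $s$ agents so that $t(Q)\le p(Q)$ for every group $Q$.
\end{definition}

Groups are not required to be connected in $G$. Both of our mechanisms start from the following kind of dual solution.

\begin{definition}\label{def.cover}
Let $0\le c<1/2$. A \emph{$c$-cover} consists of a laminar family $\mathcal L$ of odd subsets of $V$, each of size at least three, and vectors $v\in\R_+^V$ and $z\in\R_+^{\mathcal L}$, such that every edge $(i,j)$ satisfies
\[
\ell(i,j)\ :=\ v_i+v_j+\sum_{S\ni i,j}z_S+c\sum_{|S\cap\{i,j\}|=1}z_S\ \ \ge\ w_{ij}.
\]
An edge is \emph{tight} if equality holds. A matching $M$ \emph{fits} the cover if:
\begin{enumerate}
\item every team is tight;
\item every $S\in\mathcal L$ contains $(|S|-1)/2$ teams (the remaining agent of $S$ is its \emph{base});
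\item $v_i=0$ for every unmatched agent $i$.
\end{enumerate}
\end{definition}

For $c=0$ these are the dual constraints and complementary slackness conditions of the matching LP with odd set constraints. Edmonds' algorithm finds an optimal dual solution with laminar support, which gives the following.

\begin{theorem}[Edmonds \cite{Edm65}]\label{thm.edmonds}
One can compute, in polynomial time, a $0$-cover that is fitted by every maximum weight matching. Conversely, a matching that fits a $0$-cover has maximum weight.
\end{theorem}

\section{An Exact Imputation with Groups of Six}\label{sec.exact}

Fix a maximum weight matching $M$ and a $0$-cover that it fits. For distinct agents $i,j$, adjacent or not, let
\[ h(i,j)=\sum_{S\ni i,j}z_S . \]
For a team $e=(i,i')$, put $m_e=m_i=m_{i'}=h(i,i')$. For an unmatched agent, put $m_i=0$.

Every agent $i$ first takes $v_i$ out of the earnings of her own team; recall that $v_i=0$ if she has none. This leaves team $e$ with $m_e$. We will redistribute these remainders as a vector $y\ge0$ satisfying
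\begin{equation}\label{eq.goal}
y_i+y_j\ \ge\ \alpha\,h(i,j)\qquad\text{for all distinct } i,j\in V.
\end{equation}
Then $t=v+y$ is an exact imputation satisfying (\ref{eq.edge}).

\begin{lemma}\label{lem.h}
For distinct agents, the following hold.
\begin{enumerate}
\item $h(i,l)\ge\min\{h(i,j),h(j,l)\}$.
\item $h(i,j)\le\max\{m_i,m_j\}$.
\item If $m_b<h(b,j)$, then $j$ is in a team $e$ not containing $b$, and $h(b,j')=h(b,j)\le m_e$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{1).} The sets of $\mathcal L$ containing $j$ form a chain. Those that also contain $i$ form a final segment of it, as do those that also contain $l$. Every set in the shorter segment contains both $i$ and $l$.

\textbf{2).} We may assume $h(i,j)>0$. Let $S$ be the smallest set of $\mathcal L$ containing $i$ and $j$. One of them, say $i$, is not its base, so $i'\in S$. Hence every set containing $i$ and $j$ contains $i'$, and $m_i\ge h(i,j)$.

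\textbf{3).} By the second part, $m_j\ge h(b,j)>m_b$. So $j$ is matched, and $j'\ne b$. By the first part, $h(b,j')\ge\min\{h(b,j),m_j\}=h(b,j)>m_b$. Exchanging $j$ and $j'$ gives the reverse inequality.
\end{proof}

In the situation of the third part, write $h(b,e)$ for the common value.

By the second part, $y_i=m_i/2$ satisfies (\ref{eq.goal}) with $\alpha=1/2$. To do better, some agents must be subsidized by other teams. The danger is that a paying team needs a subsidy itself, so that payments form long chains. The next definition prevents this.

\begin{definition}
A team $e=(j,j')$ \emph{threatens} an agent $b\notin e$ if
\[ m_b<h(b,j),\qquad m_e<2h(b,j),\qquad\text{and neither member of $e$ is needy.} \]
Let $N_b$ be the largest $h(b,e)$ over the teams $e$ that threaten $b$, or $0$ if there are none. Agent $b$ is \emph{needy} if $N_b>2m_b$. For a needy $b$, consider the teams $e$ that threaten her and have $h(b,e)=N_b$. Fix one with the least $m_e$ and call it her \emph{sponsor}.
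\end{definition}

The definition is not circular. The first condition implies $m_e>m_b$, so the agents can be classified in decreasing order of $m_b$.

\begin{lemma}\label{lem.sponsor}
Suppose $e$ is the sponsor of $a$ and threatens $b\neq a$. Then $m_b>m_e/2$, and $b$ belongs to a team with a needy member. Consequently, no team is the sponsor of two agents.
\end{lemma}

\begin{proof}
Let $H=h(b,e)$. Both $H$ and $N_a=h(a,e)$ lie in $(m_e/2,m_e]$. By Lemma \ref{lem.h}(1),
\[ h(a,b)\ \ge\ \min\{H,N_a\}\ >\ m_e/2\ \ge\ N_a/2\ >\ m_a . \]
By Lemma \ref{lem.h}(3), $b$ belongs to a team $f$ with $m_f=m_b\ge h(a,b)>m_e/2$.

Since $e$ threatens $b$, we have $H>m_b\ge h(a,b)$. The first displayed inequality now forces $h(a,b)\ge N_a$. Conversely, Lemma \ref{lem.h}(1) gives $N_a\ge\min\{h(a,b),H\}=h(a,b)$. Therefore
\[ h(a,f)=N_a\qquad\text{and}\qquad m_f<H\le m_e<2N_a . \]
If $f$ had no needy member, it would threaten $a$ and would have been preferred to $e$ as her sponsor. So $f$ has a needy member.

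Finally, if $e$ were also the sponsor of $b$, then $N_b=H\le m_e<2m_b$, and $b$ would not be needy.
\end{proof}

A \emph{unit} is a team or an unmatched agent. A unit is \emph{needy} if it has a needy member. In each needy unit, fix a member $a$ with the largest $N_a$ and call her its \emph{leader}. Partners have the same value of $m$, so the leader is needy.

\begin{alg}[\textbf{Exact imputation, for $\alpha\in\{3/5,\,2/3\}$}]\label{mech.exact}\
\begin{enumerate}
\item Each leader $a$ receives $\alpha N_a/2$ from her sponsor. If $a$ has a partner, the partner takes the whole remainder $m_a$ of their team.
\item Suppose the partner $a'$ of a leader $a$ is also needy.
\begin{itemize}
\item If $\alpha=2/3$, she receives $N_{a'}/3$ from her own sponsor.
\item If $\alpha=3/5$, she receives $N_{a'}/10$ from the sponsor of $a$.
\end{itemize}
\item Each team $e$ that is not needy divides what is left of $m_e$ equally.
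\end{enumerate}
Let $y_i$ be the total received by $i$. Output $t=v+y$.
\end{alg}

\begin{lemma}\label{lem.goal}
The vector $y$ is non-negative and satisfies (\ref{eq.goal}).
\end{lemma}

\begin{proof}
A paying team $e$ is not needy and is the sponsor of exactly one agent $a$. It pays $N_a/3$ if $\alpha=2/3$, and at most $(\frac3{10}+\frac1{10})N_a$ if $\alpha=3/5$. In both cases it pays at most $(1-\alpha)N_a\le(1-\alpha)m_e$. A leader $a$ receives $\alpha N_a/2>\alpha m_a$, and her partner receives at least $m_a$. Hence
\begin{equation}\label{eq.basic}
y_i\ge\alpha m_i/2\ \text{ for every } i,\qquad y_i\ge\alpha m_i\ \text{ if $i$ is in a needy unit.}
\end{equation}

Take distinct agents $b,j$ with $m_b\le m_j$, and let $H=h(b,j)$. By Lemma \ref{lem.h}(2), $m_j\ge H$, so $y_j\ge\alpha H/2$. The inequality $y_b+y_j\ge\alpha H$ follows from (\ref{eq.basic}) if $m_b\ge H$, if $m_j\ge2H$, or if $j$ is in a needy unit. Otherwise the team $e$ of $j$ threatens $b$, and so $H\le N_b$. Use the first of the following cases that applies.

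\emph{Case 1: $b$ is paid by her own sponsor.} Then $y_b\ge\alpha N_b/2\ge\alpha H/2$.

\emph{Case 2: $e$ makes a payment.} Then $e$ pays the agent $a$ whose sponsor it is, and $a\ne b$ because Case 1 does not apply. Lemma \ref{lem.sponsor} and (\ref{eq.basic}) give $y_b\ge\alpha m_b>\alpha m_e/2\ge\alpha H/2$.

\emph{Case 3: $e$ makes no payment.} Then $y_j=m_e/2\ge H/2$, and we need $y_b\ge(\alpha-\frac12)H$. If $b$ is not needy, then $m_b\ge N_b/2\ge H/2$, so $y_b\ge\alpha H/4$. This suffices because $\alpha\le2/3$. If $b$ is needy, then, since Case 1 does not apply, $\alpha=3/5$ and $y_b\ge N_b/10\ge(\alpha-\frac12)H$.
\end{proof}

Let $\alpha_s$ be $1/2$ for $s=2,3$, $3/5$ for $s=4,5$, and $2/3$ for $s\ge6$.

\begin{theorem}\label{thm.exact}
For every matching game, every maximum weight matching $M$ and every $s\ge2$, one can compute in polynomial time an exact $s$-local imputation in the $\alpha_s$-approximate core. Each of its groups is a union of units of $M$ and distributes precisely the earnings of its own teams.
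\end{theorem}

\begin{proof}
For $s\le3$, take $y_i=m_i/2$ and let each unit be a group. For $s\ge4$, run Mechanism \ref{mech.exact} with $\alpha=\alpha_s$. Form a group from each needy unit together with the teams that pay it, and let every remaining unit be a group by itself.

Paying teams are not needy, and by Lemma \ref{lem.sponsor} each pays only one unit. So the groups are disjoint, and no money leaves a group. A needy unit is paid by one team if $\alpha=3/5$ and by at most two if $\alpha=2/3$. The groups therefore have at most four and six agents, respectively. Lemma \ref{lem.goal} gives the factor.
\end{proof}

A single family of examples shows that all three factors are best possible. We state it for every odd girth.

\begin{proposition}\label{prop.dumbbell}
Let $k\ge1$, $s\ge2$, $q=\min\{2k,\lfloor s/2\rfloor-1\}$ and $0<\epsilon<1$. Join two disjoint unit-weight cycles of length $2k+1$ by one edge of weight $\epsilon$. If an exact $s$-local imputation of this game is in the $\alpha$-approximate core, then
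\[ \alpha\ \le\ \frac{2k+q+2\epsilon}{2k+q+2}. \]
In particular, taking $k=1$ and $\epsilon\to0$, no factor above $\alpha_s$ can be guaranteed by exact $s$-local imputations.
\end{proposition}

\begin{proof}
Choose a maximum weight matching within each group. Since the imputation $t$ is exact, their union has weight $p(V)=2k+\epsilon$. It is therefore a perfect matching that contains the joining edge.

Let $Q$ be the group containing that edge, and suppose it has $q'$ other teams. Then $q'\le q$, $t(Q)\le q'+\epsilon$ and $t(V\setminus Q)\le2k-q'$. Add (\ref{eq.edge}) over the $2k+q'+2$ cycle edges that are not teams outside $Q$. Each agent of $Q$ lies on two of these edges, and every other agent lies on one. Thus
\[ (2k+q'+2)\,\alpha\ \le\ 2t(Q)+t(V\setminus Q)\ \le\ 2k+q'+2\epsilon . \]
The resulting bound on $\alpha$ increases with $q'$.
\end{proof}

\section{What Do Larger Groups Buy When Odd Cycles Are Long?}\label{sec.girth}

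We now drop exactness. Throughout this section, $G$ has odd girth at least $2k+1$, where $k\ge1$. Given $s\ge2$, set
\[ r=\min\Big\{k,\Big\lfloor\frac{s-1}2\Big\rfloor\Big\},\qquad \delta=\frac1{k+r+1},\qquad c=r\delta<\frac12 . \]

To reach the factor $1-\delta$, we will pay $c\,z_S$ to the base of each set $S$. With a $0$-cover, this money would have to come from other teams even when the base is matched, and nested sets would compete for the same teams. With a $c$-cover, the earnings of a matched base's own team already include $c\,z_S$. Only unmatched bases then need help, and they lie in disjoint sets.

\begin{lemma}\label{lem.cover}
For every rational $c\in[0,1/2)$, one can compute in polynomial time a $c$-cover and a matching that fits it. Moreover, for each $S\in\mathcal L$, the graph $G[S]$ is connected and contains an odd cycle.
\end{lemma}

\begin{proof}
We run Edmonds' primal-dual algorithm \cite{Edm65} (see \cite{Gal86} for an exposition), changing only the dual step. The algorithm maintains a $c$-cover and a matching $M$ that satisfy conditions 1 and 2 of Definition \ref{def.cover}. The members of $\mathcal L$ are \emph{blossoms}: each consists of an odd number, at least three, of vertices or smaller blossoms, joined cyclically by tight edges. This gives the last assertion. The maximal blossoms and the vertices lying in no blossom are called \emph{nodes}.

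Initially $M$ and $\mathcal L$ are empty, and $v_i=\max_e w_e$ for all $i$. A phase selects an unmatched vertex with positive $v$ as its root. From the node of the root it grows an alternating tree of tight edges, whose nodes are alternately \emph{outer} and \emph{inner}, using the usual steps.
\begin{itemize}
\item[(a)] If $v_j=0$ for a vertex $j$ of an outer node, switch $M$ along the even alternating path from the root to $j$, and end the phase.
\item[(b)] Suppose a tight edge joins an outer node to a node outside the tree. If the latter has an unmatched vertex, augment and end the phase. Otherwise add it to the tree as an inner node, and add its mate as an outer node.
\item[(c)] If a tight edge joins two outer nodes, shrink the resulting cycle to an outer blossom $S$, with $z_S=0$.
\item[(d)] If an inner node is a blossom $S$ with $z_S=0$, expand it.
\end{itemize}
These steps, with the usual rematching inside blossoms, do not depend on the formula for $\ell$. They change no value of $\ell$, bring only tight edges into $M$, and preserve condition 2.

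If none of them applies, take $\theta>0$, put $\lambda=\theta/(1-2c)$, and make the following changes. For an outer node that is a vertex $j$, decrease $v_j$ by $\theta$. For an outer node that is a blossom $S$, decrease $v_j$ by $\lambda$ for all $j\in S$, and increase $z_S$ by $2\lambda$. For inner nodes, make the opposite changes.

On an edge within a node, $\ell$ does not change. On an edge between different nodes, an end in an outer blossom contributes a change of $-\lambda+2c\lambda=-\theta$, the same as an end at an outer vertex. An end in an inner node contributes $+\theta$. So teams, tree edges and blossom edges stay tight. Choose the largest $\theta$ that keeps $v,z\ge0$ and $\ell\ge w$. It is finite because $v$ decreases at the root, and after the change one of (a)--(d) applies.

During a phase, a vertex that lies in an outer node continues to do so. Step (c), and step (b) when it does not end the phase, increase the number of such vertices. Step (d) destroys a blossom that was present when the phase began. So a phase has $O(|V|)$ steps. Unmatched vertices other than the root stay outside the tree, so each phase reduces the number of unmatched vertices with positive $v$. Condition 3 therefore holds after at most $|V|$ phases.

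All variables stay in $[0,\max_e w_e]$. If $1-2c=A/B$ with $A,B$ positive integers, each dual change multiplies a common denominator of the data by at most $2AB$. So all numbers have polynomial length.
\end{proof}

The next lemma divides the money of a single set, measured in units of $\delta z_S$. Its last step is the standard averaging device for inequalities in two variables \cite{HMNT93}.

\begin{lemma}\label{lem.split}
Let $b\in S\subseteq V$, and suppose $M$ matches $S\setminus\{b\}$ perfectly. Let $D$ be any set of at most $r$ teams inside $S$. One can compute in polynomial time a vector $y\in\R^S$ such that:
\begin{enumerate}
\item $y_b=r$, and $y_i\ge r$ for all $i\in S$;
\item $y_i+y_{i'}$ equals $k+r$ for teams in $D$, and $k+r+1$ for the other teams inside $S$;
\item $y_i+y_j\ge k+r$ for every edge $(i,j)$ of $G[S]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\in S\setminus\{b\}$, let $\pi_j=0$ if the team of $j$ is in $D$, and $\pi_j=1$ otherwise. Build a directed graph on $S$ as follows: whenever $i$ and $j$ are adjacent in $G[S]$ and $j\ne b$, add an arc of length $\pi_j$ from $i$ to $j'$. Let $d(i)\in[0,\infty]$ be the distance from $b$ to $i$.

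We claim that $d(j)\ge k-r$ for every neighbor $j$ of $b$ in $G[S]$. A directed path from $b$ to $j$ yields a walk of even length in $G$, each arc becoming an edge followed by a team. Adding the edge $(j,b)$ gives a closed walk of odd length. This walk contains an odd cycle, so it visits at least $2k$ agents besides $b$. Each of them belongs to a team used by one of the arcs. Hence the arcs use at least $k$ distinct teams, and at least $k-r$ of these are outside $D$. This proves the claim.

Let $g(i)=\min\{d(i),k-r\}$. Then $0\le g\le k-r$, $g(b)=0$, and
\begin{equation}\label{eq.pot}
g(i)+\pi_j-g(j')\ \ge\ 0\qquad\text{whenever $i,j$ are adjacent in $G[S]$ and $j\ne b$.}
\end{equation}
Define $y_b=r$ and, for $j\ne b$,
\[ y_j=\tfrac12\big(k+r+\pi_j+g(j)-g(j')\big). \]
The first two properties are immediate. For an edge $(i,j)$ avoiding $b$, adding (\ref{eq.pot}) for its two orientations gives $y_i+y_j\ge k+r$. For an edge $(b,j)$, the claim gives $g(j)=k-r$, and (\ref{eq.pot}) gives $g(j')\le\pi_j$. So $y_j\ge k$, as required.
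\end{proof}

\begin{alg}[\textbf{Imputation with $r$ teams per subsidized agent}]\label{mech.girth}\
\begin{enumerate}
\item Compute a $c$-cover and a matching $M$ by Lemma \ref{lem.cover}.
\item For each unmatched agent $b$ that lies in a set of $\mathcal L$, let $S_b$ be the smallest such set. Choose a set $D_b$ of $r$ teams inside $S_b$ which, together with $b$, induce a connected subgraph.
\item For each $S\in\mathcal L$, with base $b$, compute $y^S$ by Lemma \ref{lem.split}. Use $D=D_b$ if $b$ is unmatched, and $D=\emptyset$ otherwise.
\end{enumerate}
Output $t_i=v_i+\delta\sum_{S\ni i}z_S\,y^S_i$ for each $i\in V$.
\end{alg}

Step 2 can be carried out. The set $S_b$ contains an odd cycle, so it contains at least $k\ge r$ teams. Since $G[S_b]$ is connected, we may start from $b$ and repeatedly add an adjacent team.

\begin{theorem}\label{thm.girth}
Let $G$ have odd girth at least $2k+1$, let $s\ge2$, and let $r=\min\{k,\lfloor(s-1)/2\rfloor\}$. Mechanism \ref{mech.girth} computes, in polynomial time, an $s$-local imputation in the $\frac{k+r}{k+r+1}$-approximate core. Each of its groups is connected in $G$.
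\end{theorem}

\begin{proof}
\textbf{1).} We first check the accounts. For an unmatched agent $b$, put $Z_b=\sum_{S\ni b}z_S$. She is the base of every set containing her, and $v_b=0$. So $t_b=r\delta Z_b$. No set of $\mathcal L$ contains two unmatched agents. By laminarity, the sets $S_b$ are therefore pairwise disjoint, and so are the sets $D_b$.

Now let $e=(i,i')$ be a team. If $S$ contains exactly one member of $e$, that member is its base, and $S$ contributes $r\delta z_S=c\,z_S$ to $t_i+t_{i'}$. If $S$ contains both members, it contributes $z_S$, unless its base $b$ is unmatched and $e\in D_b$. In that case it contributes $(1-\delta)z_S$. Since $e$ is tight,
\[
t_i+t_{i'}=\begin{cases} w_e-\delta Z_b&\text{if } e\in D_b\text{ for some }b,\\ w_e&\text{otherwise.}\end{cases}
\]
Form a group of $2r+1\le s$ agents from each $b$ of Step 2 and the teams of $D_b$. Let every other team or unmatched agent be a group by itself. Each group is connected and distributes precisely the weight of its teams. Hence $t(V)=w(M)\le p(V)$, and $t$ is $s$-local.

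\textbf{2).} Let $(i,j)$ be any edge. By Lemma \ref{lem.split}, a set containing both ends contributes at least $(k+r)\delta z_S=(1-\delta)z_S$ to $t_i+t_j$. A set containing one end contributes at least $c\,z_S$. Therefore
\[ t_i+t_j\ \ge\ (1-\delta)\,\ell(i,j)\ \ge\ \frac{k+r}{k+r+1}\,w_{ij}. \qedhere \]
\end{proof}

One cycle gives a matching upper bound, even if disconnected groups are allowed.

\begin{proposition}\label{prop.cycle}
With $k,s,r$ as above, the unit-weight cycle of length $2k+1$ has no $s$-local imputation in the $\alpha$-approximate core for any $\alpha>\frac{k+r}{k+r+1}$.
\end{proposition}

\begin{proof}
Let $t$ be $s$-local and in the $\alpha$-approximate core. Let $M$ be the union of maximum matchings of its groups. If $|M|\le k-1$, adding (\ref{eq.edge}) over all edges gives $\alpha\le\frac{2k-2}{2k+1}<\frac{k}{k+1}$.

Otherwise exactly one agent is unmatched. Her group $Q$ contains $r'\le r$ teams, so $t(Q)\le r'$ and $t(V\setminus Q)\le k-r'$. Adding (\ref{eq.edge}) over the $k+r'+1$ edges that are not teams outside $Q$ gives
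\[ (k+r'+1)\,\alpha\ \le\ 2t(Q)+t(V\setminus Q)\ \le\ k+r'. \qedhere \]
\end{proof}

\begin{remark}
For $k=1$, Theorem \ref{thm.girth} gives the factor $2/3$ with groups of three. This special case also follows from the construction in \cite{Vaz21}: scale the optimal fractional cover by $2/3$, leave the cheapest vertex of each half-integral cycle unmatched, and let one team of that cycle pay her. Comparing with Section \ref{sec.exact}, exactness raises the group size needed for $2/3$ from three to six.
\end{remark}

\section{How Hard Is It to Do Better?}\label{sec.hard}

A particular game may admit a far better factor than the worst case. When each team keeps its own earnings, no efficient algorithm can exploit this in general, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm.hard}
Fix $k\ge1$ and $0<\epsilon<\frac1{k+1}$. For games of odd girth at least $2k+1$, it is NP-hard to distinguish between the following cases.
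\begin{enumerate}
\item Some $2$-local imputation is in the $(1-\epsilon)$-approximate core.
\item No $2$-local imputation is in the $\alpha$-approximate core for any $\alpha>\frac k{k+1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce from Exact Cover by 3-Sets \cite{GJ79}, assuming that each element lies in some triple. Fix an integer $L\ge\max\{5,1/\epsilon\}$. Create a vertex for each element $u$. For each triple $T$, create three \emph{terminals} $(u,T)$, $u\in T$, two vertices $a_T$ and $b_T$, and a unit-weight cycle $C_T$ of length $2k+1$. Let $d_T$ and $f_T$ be adjacent vertices of $C_T$. Add the following stars.
\[
\begin{array}{c|l|c}
\text{center}&\text{leaves}&\text{edge weight}\\ \hline
u&(u,T)\text{ for all }T\ni u&L^5\\
a_T&\text{the terminals of }T&L^4\\
b_T&\text{the terminals of }T&L^3\\
d_T&\text{the terminals of }T&L^2\\
a_T&f_T&L
\end{array}
\]
Stars of equal weight are vertex-disjoint. Deleting from each $C_T$ the vertices other than $d_T,f_T$ leaves a bipartite graph, with the centers on one side and the leaves on the other. The deleted vertices have degree two, so every odd cycle passes through all the vertices of some $C_T$. Thus the odd girth is $2k+1$.

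Call a matching \emph{greedy} if it contains an edge of each star in which the center and at least one leaf are not matched by heavier edges. In a greedy matching, each element picks one of its terminals, and every choice of picks extends to a greedy matching. Let $n_T$ be the number of terminals of $T$ that are not picked. These are taken by $a_T$, $b_T$ and $d_T$, in that order. So the only vertex of $C_T$ matched by a star edge is $f_T$ if $n_T=0$, and $d_T$ if $n_T=3$. If $n_T\in\{1,2\}$, there is none. The picks can be made with $n_T\in\{0,3\}$ for all $T$ if and only if an exact cover exists.

\textbf{1).} Suppose an exact cover exists, and take a corresponding greedy matching of star edges. Match the remaining $2k$ vertices of each $C_T$ along the cycle, and split these edges equally. On a matched star edge of weight $W$, give $W/L$ to the leaf and the rest to the center. Each of these two agents then covers every lighter edge at her in full. In particular, all cycle edges are fully covered. A star edge either has an end matched by a heavier edge, and is fully covered, or has its center matched in the same star. In the latter case it is covered to the extent $1-1/L\ge1-\epsilon$.

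\textbf{2).} Suppose $t$ is $2$-local and in the $\alpha$-approximate core, with $\alpha>\frac k{k+1}\ge\frac12$. Its groups of positive worth form a matching, and unmatched agents receive nothing. This matching is greedy. Otherwise some star edge of weight $W$ would have each end either unmatched or matched by a lighter edge, and its ends would receive at most $2W/L<W/2$ in total.

If $n_T\in\{1,2\}$ for some $T$, then the restriction of $t$ to $C_T$ is a $2$-local imputation in the $\alpha$-approximate core of that cycle. This contradicts Proposition \ref{prop.cycle}. Hence an exact cover exists.
\end{proof}

\section{Discussion}

We have not determined the best factor for exact imputations when both $k\ge2$ and $s\ge4$. Proposition \ref{prop.dumbbell} bounds it by $\frac{2k+q}{2k+q+2}$, where $q=\min\{2k,\lfloor s/2\rfloor-1\}$. This bound is attained for $k=1$ by Theorem \ref{thm.exact}. It is also attained for $s\le3$, because Mechanism \ref{mech.girth} then uses a $0$-cover and so plays a maximum weight matching. Is it always attained? If so, for $1\le r\le k$, exactness would raise the group size needed for the factor $\frac{k+r}{k+r+1}$ from $2r+1$ to exactly $4r+2$.

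The reduction in Theorem \ref{thm.hard} fails for $s\ge3$, since a heavy team can then subsidize a light cycle. It would be interesting to know how well the best $s$-local factor of a given game can be approximated in that case.

\begin{thebibliography}{HMNT93}

\bibitem[AC26]{AC26} H.~Aziz and G.~Cs\'aji. Computing the nucleon of matching games. arXiv:2610.29731, 2026.

\bibitem[AD74]{AD74} R.~J. Aumann and J.~H. Dr\`eze. Cooperative games with coalition structures. \emph{International Journal of Game Theory}, 3:217--237, 1974.

\bibitem[ADN13]{ADN13} E.~Anshelevich, S.~Das, and Y.~Naamad. Anarchy, stability, and utopia: creating better matchings. \emph{Autonomous Agents and Multi-Agent Systems}, 26, 2013.

\bibitem[BBJ+23]{BBJ23} M.~Benedek, P.~Bir\'o, M.~Johnson, D.~Paulusma, and X.~Ye. The complexity of matching games: a survey. \emph{Journal of Artificial Intelligence Research}, 77, 2023.

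\bibitem[Edm65]{Edm65} J.~Edmonds. Maximum matching and a polyhedron with 0,1-vertices. \emph{Journal of Research of the National Bureau of Standards}, 69B:125--130, 1965.

\bibitem[EK01]{EK01} K.~Eriksson and J.~Karlander. Stable outcomes of the roommate game with transferable utility. \emph{International Journal of Game Theory}, 29:555--569, 2001.

\bibitem[FK93]{FK93} U.~Faigle and W.~Kern. On some approximately balanced combinatorial cooperative games. \emph{Zeitschrift f\"ur Operations Research}, 38:141--152, 1993.

\bibitem[Gal86]{Gal86} Z.~Galil. Efficient algorithms for finding maximum matching in graphs. \emph{ACM Computing Surveys}, 18:23--38, 1986.

\bibitem[GJ79]{GJ79} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem[HMNT93]{HMNT93} D.~S. Hochbaum, N.~Megiddo, J.~Naor, and A.~Tamir. Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. \emph{Mathematical Programming}, 62:69--83, 1993.

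\bibitem[LHSA23]{LHSA23} C.~Levinger, N.~Hazon, S.~Simola, and A.~Azaria. Coalition formation with bounded coalition size. arXiv:2306.01378, 2023.

\bibitem[MGG25]{MGG25} E.~Martinez, F.~Garrido-Lucero, and U.~Grandi. Stability in online assignment games. arXiv:2510.09814, 2025.

\bibitem[SS71]{SS71} L.~S. Shapley and M.~Shubik. The assignment game I: The core. \emph{International Journal of Game Theory}, 1:111--130, 1971.

\bibitem[Vaz21]{Vaz21} V.~V. Vazirani. The general graph matching game: approximate core. arXiv:2101.07390, 2021.

\bibitem[XLF21]{XLF21} H.~Xiao, T.~Lu, and Q.~Fang. Approximate core allocations for multiple partners matching games. arXiv:2107.01442, 2021.

\end{thebibliography}

\end{document}
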